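# One Seat at a Time: A Short Proof of the Variance Bound for Stratified Sortition

Claude

*Autonomous unpublished manuscript*

Benadè, Gölz, and Procaccia studied panels of $k$ out of $n>k$ agents that are drawn by stratified sampling with block rounding. They proved that the number of seats held by any group has variance at most $\frac{n-1}{n-k}$ times its variance under uniform sampling. Their theorem assumes that each stratum has at least $n/k$ members and never receives more seats than it has members. We give a self-contained proof of a few lines. The events that two different seats go to the group are nonpositively correlated, and the rest is the concavity of $q(1-q)$. The proof needs only the second assumption. Under a lower bound on the stratum sizes, we also recover their guarantee on how much stratification reduces the variance.

## 1 INTRODUCTION

Can an organizer do harm by stratifying a citizens' panel? Reserving seats for visible categories, such as age brackets or regions, protects those categories from an unlucky draw. But the panel should also reflect opinions that nobody has measured. Moreover, a category's fair share of the seats is rarely an integer, and rounding it at random is a new source of noise.

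Benadè, Gölz, and Procaccia [2] showed that little harm is possible if the rounding follows a scheme that they call *block rounding*. For every group, known or not, the variance in its number of seats exceeds the variance under uniform sampling by a factor of at most $\frac{n-1}{n-k}$, where $n$ is the size of the population and $k$ that of the panel. Their proof is a calculation in which the gain from stratifying turns out to cover the loss from rounding. Our goal is to

> explain this guarantee without computing either the gain or the loss.

### 1.1 Our Approach and Results

The original proof counts a group's representatives stratum by stratum. We count them seat by seat. Under block rounding, the seats choose their strata independently. Two seats therefore interact only when they land in the same stratum, and then a group member who takes one seat is unavailable for the other. So the seats behave like coins with nonpositive correlations, and the variance of their sum is at most binomial. This is exactly the bound of [2].

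In Section 4, we prove the main theorem of [2] in this way, for the same algorithm and with the same constant. Like [2], we assume that no stratum is ever allotted more seats than it has members. The argument dispenses with the law of total variance, the variances of the individual strata, the deviations of the strata from proportionality, and the covariances of the rounded seat counts. It also does not use the hypothesis that every stratum has at least $n/k$ members.

The original calculation has a by-product, which bounds the *reduction* in variance when every stratum has at least $\alpha n/k$ members for some $\alpha\ge1$. We derive this bound as well, so nothing is lost by taking the shorter route.

### 1.2 Related Work

The theorem, its tightness, and the corollary on variance reduction are due to Benadè, Gölz, and Procaccia [2]. Theirs is the only proof of the theorem that we know of in the literature.

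Two relatives of the theorem have short proofs, and they are the closest precedents for ours. In survey sampling, Klaassen and Lenstra [6], building on Armitage [1] and others, study when stratification increases variance. After their Theorem 4, they observe that exactly proportional allocation gives at most binomial variance. This is the case *without rounding*.

In particle filtering, the lottery by which block rounding assigns seats to strata is known as stratified resampling [7]. Douc, Cappé, and Moulines [3, Section 3.3] use independence and Jensen's inequality to show that it has no more variance than multinomial resampling. This is the case *with replacement*, and our last step is their argument specialized to indicators. In that form it is the classical fact that, for a fixed mean, independent trials vary most when their success probabilities are equal (see Hoeffding [4]).

One could also derive the theorem by combining these precedents: condition on the allocation, compare hypergeometric and binomial variances in each stratum, and pass by the law of total variance to a second process that samples with replacement. Our proof replaces these steps by one inequality about two seats. It rests on the familiar negative dependence of draws without replacement [5]. We claim no novelty for the ingredients, only for the observation that applying them to seats proves the theorem directly.

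## 2 PRELIMINARIES

We follow the notation of [2]. A population $N$ of $n$ agents is partitioned into nonempty strata $N_1,\dots,N_\ell$ of sizes $n_1,\dots,n_\ell$. The panel has $k$ seats, where $1\le k<n$, and the fair share of stratum $i$ is $k_i := k\,n_i/n$. Fix an arbitrary group $M\subseteq N$, and let

$$m:=|M|,\qquad m_i:=|M\cap N_i|,\qquad p:=\frac mn,\qquad p_i:=\frac{m_i}{n_i}.$$

Let $A$ be the number of panel members from $M$ under stratified sampling, and let $U$ be that number for a uniformly random $k$-subset of $N$. The variable $U$ is hypergeometric, so

$$\frac{n-1}{n-k}\,\mathrm{Var}(U)=k\,p\,(1-p). \tag{1}$$

Thus, the bound to be proved is the variance of $k$ independent coins of bias $p$.

## 3 WARMING UP WITH INDEPENDENT SEATS

Suppose for a moment that each seat $b$ went to $M$ independently, with some probability $q_b$. In a fair lottery, the $q_b$ average to $p$. The variance would be $\sum_b q_b(1-q_b)$, which is at most $k\,p\,(1-p)$ because $q(1-q)$ is concave.

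On a real panel the seats are dependent, since nobody may hold two of them. We only have to check that this dependence cannot raise the variance.

## 4 MAIN RESULT: A SEAT-BY-SEAT PROOF

We first recall the algorithm, keeping track of who sits where, and then bound its variance.

### 4.1 Block Rounding

Lay out the strata as consecutive intervals of lengths $n_1,\dots,n_\ell$. Cut their union into $k$ *blocks* of length $n/k$, one for each seat. The panel is drawn in two stages.

1. Independently for each seat $b$, choose a stratum $S_b$, where $\mathbb P[S_b=i]$ is the fraction of block $b$ covered by stratum $i$.
2. Given $S=(S_1,\dots,S_k)$, each stratum fills the seats that chose it by drawing its members uniformly without replacement, independently of the other strata.

If all $n_i\ge n/k$, a block overlaps at most two strata, and this is precisely the algorithm of [2, Section 4.1]. Stratum $i$ covers $k_i$ blocks' worth of length, so

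$$\sum_{b=1}^k \mathbb P[S_b=i]=k_i. \tag{2}$$

The second stage is defined only if no stratum $i$ can be chosen by more than $n_i$ seats. We call such a stratification *feasible*. Feasibility is also a standing assumption of [2, footnote 5]. It is automatic if $k\le n/2$ and all $n_i\ge2$, because stratum $i$ then overlaps at most $\lceil k_i\rceil+1\le\lceil n_i/2\rceil+1\le n_i$ blocks.

### 4.2 Variance Upper Bound

The following is Theorem 4.1 of [2], without its hypothesis that $n_i\ge n/k$.

**Theorem 4.1.** *Let $1\le k<n$. For every feasible stratification and every $M\subseteq N$, stratified sampling with block rounding satisfies*

$$\mathrm{Var}(A)\le\frac{n-1}{n-k}\,\mathrm{Var}(U).$$

**Proof.** Let $X_b$ indicate that seat $b$ goes to a member of $M$, so that $A=\sum_b X_b$. Put $q_b:=\mathbb E[X_b]=\mathbb E[p_{S_b}]$. By Eq. (2), $\sum_b q_b=\sum_i k_i\,p_i=kp$.

Fix two seats $a\ne b$ and condition on $S$. If they chose different strata, both go to $M$ with probability $p_{S_a}p_{S_b}$. If they chose the same stratum $i$, this probability is $\frac{m_i}{n_i}\cdot\frac{m_i-1}{n_i-1}\le p_i^2$. Since $S_a$ and $S_b$ are independent,

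$$\mathbb E[X_aX_b]\le\mathbb E[p_{S_a}\,p_{S_b}]=q_a\,q_b.$$

Hence no two seats have positive covariance, and by the concavity of $q(1-q)$,

$$\mathrm{Var}(A)\le\sum_b\mathrm{Var}(X_b)=\sum_b q_b(1-q_b)\le k\,p\,(1-p). \tag{3}$$

By Eq. (1), this is the claim. $\square$

The example that shows tightness in [2] makes both inequalities of Eq. (3) exact.

*Example 4.2.* Take $k$ strata of equal size, each containing the same fraction $p$ of members of $M$. Every seat has a stratum to itself, so the $X_b$ are independent, and every $q_b$ equals $p$. Therefore $\mathrm{Var}(A)=k\,p\,(1-p)$.

To see how much stratification helps, we keep the slack in the concavity step. Let $\epsilon_i:=m_i-p\,n_i$ be the surplus of $M$ in stratum $i$. The next statement is Corollary 4.3 of [2], and its proof adapts their estimate for blocks shared by two strata.

**Corollary 4.3.** *Under the hypotheses of Theorem 4.1, if $\alpha\ge1$ and $n_i\ge\alpha\,n/k$ for all $i$, then*

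$$\mathrm{Var}(A)\le\frac{n-1}{n-k}\,\mathrm{Var}(U)-\left(1-\frac1\alpha\right)\frac kn\sum_i\frac{\epsilon_i^2}{n_i}.$$

**Proof.** Since the $q_b$ average to $p$, Eq. (3) gives

$$\mathrm{Var}(A)\le\sum_b q_b(1-q_b)=k\,p\,(1-p)-\sum_b(q_b-p)^2.$$

Let $d_i:=p_i-p=\epsilon_i/n_i$. Then $q_b-p=\mathbb E[d_{S_b}]$, so by Eq. (2),

$$\sum_b(q_b-p)^2=\sum_i k_i\,d_i^2-\sum_b\mathrm{Var}(d_{S_b}).$$

Each block overlaps at most two strata. A block inside one stratum contributes nothing to the last sum. A block shared by strata $i$ and $i+1$ contributes at most $\frac14(d_i-d_{i+1})^2\le\frac12(d_i^2+d_{i+1}^2)$. A stratum shares at most two blocks, so the last sum is at most $\sum_i d_i^2$. Using $k_i\ge\alpha$, we obtain

$$\sum_b(q_b-p)^2\ge\sum_i(k_i-1)\,d_i^2\ge\left(1-\frac1\alpha\right)\sum_i k_i\,d_i^2=\left(1-\frac1\alpha\right)\frac kn\sum_i\frac{\epsilon_i^2}{n_i}.$$

Eq. (1) completes the proof. $\square$

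## 5 DISCUSSION

The short proof also shows which features of block rounding matter.

*Other rounding schemes.* The proof of Theorem 4.1 never refers to the linear arrangement of the strata. It applies verbatim to any feasible first stage that satisfies Eq. (2) and in which the $S_b$ are pairwise independent. An organizer may, for instance, let several small strata share one seat.

*The role of independence.* Eq. (2) alone does not suffice, as the following variant of an example in [3, Section 3.4] shows. Let $3$ divide $k$, let $n=2k$, and take strata of size $3$ that lie alternately inside and outside $M$. Then $k/3$ blocks are split evenly between $M$ and its complement. If a single fair coin awards all of these seats to the same side, Eq. (2) still holds, but the variance is $k^2/36$. This exceeds $k\,p\,(1-p)=k/4$ once $k>9$.
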